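\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\def\delay{\texttt{delay}}
\def\cost{\texttt{cost}}

\title{The Limits of Randomized Non-Clairvoyant Algorithms\\ for Line Aggregation with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far the randomized bounds for line aggregation with delays can be improved.
Lu, Ren, Liu, and Tang proved an upper bound of $e+1\approx3.718$ and a lower bound of $e$.
Their algorithm is non-clairvoyant: it reacts only to delay that has already accumulated.
We first give a non-clairvoyant $3.147$-competitive algorithm for arbitrary continuous delay functions, which also improves the upper bound for linear delays.
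We then prove that no non-clairvoyant algorithm has a competitive ratio below $\rho_L\approx3.039$, the root of $(1-1/\rho)\int_{1/\rho}^1e^t\,dt/t=e^{1/\rho}$.
Thus the ratio $e$, which such algorithms attain for deadlines, is out of reach for delays, and the gap for this class shrinks from $1$ to less than $0.11$.
Finally, we show that $\rho_L$ is exactly the optimal non-clairvoyant ratio on single-phase instances.
\end{abstract}

\section{Introduction}
An online system that batches its work has to weigh the saving from a larger batch against the cost of waiting for it.
In Line Aggregation with Delays (LAD), requests appear on a half-line and accumulate delay cost until they are cleared.
A service of length $y$ costs $y$ and clears everything pending in $[0,y]$.
The problem combines two classical ones.
Choosing the time of a service is a form of ski rental, and choosing its length is a form of online bidding.

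The randomized benchmark is \textsc{Randomized Balance} (RB), due to Lu, Ren, Liu, and Tang~\cite{lrlt}.
It runs \textsc{Balance}~\cite{chain} on a randomly shifted grid and is $(e+1)$-competitive.
The same paper proves a lower bound of $e$ and asks for the gap to be closed.
When delays are replaced by deadlines, the optimal ratio is $e$~\cite{lu}, so one may hope to remove the additive $1$ altogether.

RB is stated for linear delays, but neither the algorithm nor its analysis needs linearity.
Like \textsc{Balance} and the optimal algorithm for deadlines, it is \emph{non-clairvoyant}: it never uses the delay that a request will accumulate in the future.
We determine, to within $4\%$, the best ratio that such an algorithm can guarantee.
Let
\[
\Gamma(v)=\int_v^1\frac{e^t}{t}\,dt
\qquad\text{and}\qquad
\gamma(\rho)=e^{1/\rho}-\Bigl(1-\frac1\rho\Bigr)\Gamma\Bigl(\frac1\rho\Bigr).
\]
On $[1,\infty)$, the function $\gamma$ decreases strictly from $e$ to $-\infty$.
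We denote its root by $\rho_L$.
The series $\Gamma(v)=\ln(1/v)+\sum_{k\ge1}(1-v^k)/(k\cdot k!)$ gives $3.038<\rho_L<3.040$.
We denote by $\rho_U\approx3.1462$ the root of $\rho=2+\ln\rho$ that exceeds $1$.

Our first result is an algorithm whose ratio is arbitrarily close to $\rho_U$.
In place of a shifted grid, it tracks the probability that each request is still pending, and it lowers this probability as delay accumulates.
The difficulty is that one service must help requests with many different arrival times, and these requests are pending in different random outcomes.
A selection lemma shows that suitable outcomes always exist.

Our second result is the lower bound $\rho_L$.
It rules out reaching $e$ for general delays by any change to the grid, the thresholds, or the randomization of RB.
In the hard instance, delay accumulates at the running maximum of independent Pareto variables.
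In expectation, no online service saves more than it costs, while the offline solution saves about two thirds of the total.

Finally, we show that $\rho_L$ is the exact answer when all requests arrive together and expire together.
Our hard instance repeats such single-phase instances, as do the earlier ones for the line~\cite{chain,mlap,lrlt}.
A larger lower bound would therefore need a different kind of construction.
Table~\ref{tab:comparison} lists the old and new bounds, and our contributions are the following.
\begin{enumerate}
\item We give a non-clairvoyant randomized $3.147$-competitive algorithm for LAD.
\item We prove a lower bound of $\rho_L>3.038$ for all non-clairvoyant randomized algorithms.
\item We give a matching $\rho_L$-competitive algorithm for single-phase instances.
\end{enumerate}
The lower bound uses delay functions that are not known in advance.
It does not apply to algorithms that exploit known linear rates, for which the optimal ratio now lies in $[e,3.147]$.

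\begin{table}[t]
\centering
\caption{Randomized competitive ratios on the line against an oblivious adversary.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lcccc@{}}
\toprule
& \multicolumn{2}{c}{Earlier work} & \multicolumn{2}{c}{This paper}\\
\cmidrule(lr){2-3}\cmidrule(l){4-5}
Setting & Upper bound & Lower bound & Upper bound & Lower bound\\
\midrule
Deadlines & $e$~\cite{lu} & $e$~\cite{lu} & -- & --\\
Linear delays & $e+1$~\cite{lrlt} & $e$~\cite{lrlt} & $3.147$ & --\\
Non-clairvoyant delays & $e+1$~\cite{lrlt} & $e$~\cite{lrlt} & $3.147$ & $\rho_L\approx3.039$\\
Non-clairvoyant, single phase & -- & -- & $\rho_L$ & $\rho_L$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
The value of knowing future delay differs greatly between problems.
It has been studied for set cover~\cite{ackt}, multi-level aggregation~\cite{lux}, and service with delay on the line~\cite{osd}.
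We review the work that is closest to ours.

\paragraph{Multi-Level Aggregation.}
LAD is the path case of aggregation on rooted trees~\cite{mlap}, for which an $O(D)$-competitive algorithm is known at depth $D$~\cite{ackpz}.
Bienkowski et al.~\cite{mlap} formulated the single-phase problem and solved it in the deterministic clairvoyant setting, in order to find the limit of the existing lower-bound technique.
Theorem~\ref{thm:single} plays the same role for randomized non-clairvoyant algorithms on the line.

\paragraph{TCP Acknowledgment and Online Bidding.}
With one location, LAD is TCP acknowledgment, whose randomized ratio is $e/(e-1)$~\cite{kkr,seiden}.
We charge costs to dual weights that are built online, following the primal-dual treatment of that problem by Buchbinder, Jain, and Naor~\cite{bjn}.
Online bidding has randomized ratio $e$~\cite{ckny}.
The single-phase problem with known linear rates is a case of non-additive multislope ski rental, which also has an $e$-competitive algorithm~\cite{lpr}.
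Theorem~\ref{thm:single} shows that unknown delays raise this constant to $\rho_L$.

\paragraph{Line Aggregation.}
For deterministic algorithms, \textsc{Balance} is $5$-competitive~\cite{chain}, and a lower bound of $4$ appears in~\cite{mlap}.
The best published randomized bounds that we know of are those of~\cite{lrlt} for delays and~\cite{lu} for deadlines.
Both lower bounds repeat independent phases whose size has a tail proportional to $1/y$.
We keep these two ideas.
The running maximum and the stopping rule of our construction are what take the bound above $e$.

\section{Preliminaries}
\paragraph{Line Aggregation with Delays.}
An instance $I$ is a finite sequence of requests $r=(\tau,x,d)$.
Here $\tau$ is the arrival time, $x>0$ is the location, and $d:[\tau,\infty)\to\mathbb R_+$ is continuous, nondecreasing, and unbounded, with $d(\tau)=0$.
A service $(t,y)$ costs $y$ and clears every pending request with $\tau\le t$ and $x\le y$.
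Every request must be cleared, and a request cleared at time $t$ pays $d(t)$.
We write $\delay(\mathcal A)$ and $\cost(\mathcal A)$ for the delay cost and the total cost of $\mathcal A$.
The model of~\cite{lrlt} is the case $d(t)=w(t-\tau)$, with $w$ revealed on arrival.

\paragraph{Non-Clairvoyance.}
At time $t$, a non-clairvoyant algorithm knows $\tau$, $x$, and the restriction of $d$ to $[\tau,t]$ for each request that has arrived.
This includes the requests that it has already cleared.
Our algorithms use this information, which is automatically available for linear delays.
The lower bound of course remains true if it is withheld.

\paragraph{Performance Guarantees.}
Let $\OPT$ be an optimal offline solution.
An algorithm $\mathcal A$ is \emph{$\rho$-competitive} if $\E[\cost(\mathcal A)]\le\rho\cdot\cost(\OPT)$ on every instance fixed in advance.
We place no restriction on running time.

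\paragraph{Single-Phase Instances.}
In a single-phase instance~\cite{mlap}, all requests arrive at time $0$ and expire at a time $\theta$ that is unknown to the algorithm.
A request that is pending at time $\theta$ pays $d(\theta)$ and needs no service.
The offline cost is $\min_{A\ge0}\bigl(A+\sum_{r:x_r>A}d_r(\theta)\bigr)$.

\paragraph{Ticks.}
Both of our algorithms give each request $r$ a small quantum $\delta_r>0$.
For $k\ge1$, the $k$-th \emph{tick} of $r$ occurs at the first time when $d_r$ reaches $k\delta_r$.
A tick $p$ has a time $t_p$ and inherits $\tau_p$, $x_p$, and $\delta_p$ from its request.
Simultaneous ticks are processed one by one, after the arrivals at that time.
If exactly $k$ ticks of $r$ occur strictly before time $t$, then
\begin{equation}\label{eq:ticks}
k\delta_r\le d_r(t)\le(k+1)\delta_r.
\end{equation}

\section{Randomized Algorithm}\label{sec:alg}
This section presents our algorithm for general instances.
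Fix $\varepsilon>0$, and set $\rho=\rho_U$ and $\beta=\rho/(\rho-1)$.
Then
\begin{equation}\label{eq:beta}
\beta(1-1/\rho)=1\qquad\text{and}\qquad\beta(1+\ln\rho)=\rho.
\end{equation}
The $i$-th request $r$ receives the quantum $\delta_r=\varepsilon2^{-i}x_r$.

\paragraph{Reach and Load.}
A \emph{history} is the list of services performed so far.
The algorithm maintains the distribution $\pi$ of its own history.
For an arrival time $s$, the \emph{reach} $X_s$ is the largest length of a service performed at time $s$ or later, and it is $0$ if there is none.
A request $(\tau,x,d)$ is pending exactly when $X_\tau<x$.
Moreover, $X_s\ge X_{s'}$ whenever $s\le s'$.

Each tick $p$ receives a \emph{weight} $\alpha_p\in[0,\delta_p]$ and a \emph{cutoff} $c_p\in[x_p/\rho,x_p]$.
For $y>0$, define
\[
h_p(y)=\one[y>c_p]\cdot\min\{1,y/x_p\},
\qquad
N_s(y)=\sum_{p:\ \tau_p\le s\le t_p}\alpha_ph_p(y),
\]
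where the sum is over the ticks processed so far.
The \emph{load} $N_s(y)$ bounds the weight that we charge to an offline service at time $s$ that is shorter than $y$.
We also define
\[
R_s(y)=\inf_{y'\ge y}\bigl(y'-N_s(y')\bigr),
\qquad
F_s(b)=\beta\Bigl(1-\frac{N_s(b)+R_s(b/\rho)}{b}\Bigr).
\]
The algorithm keeps $\pi(X_s<b)\le F_s(b)$.
The term $R_s(b/\rho)$ reserves room for future weight at locations below $b/\rho$, because the services bought with that weight need not reach $b$.

\paragraph{Algorithm Description.}
Algorithm~\ref{alg:rpd} states \textsc{Randomized Primal-Dual} (RPD).
At a tick $p$ of a request $(\tau,x,d)$, it lowers the probability that the request is pending by an amount $\mu$.
It does so by serving on a \emph{selection}.
This is a measure $\phi\le\pi$ on histories that has total mass $\mu$, is supported on $\{X_\tau<x\}$, and satisfies
\begin{equation}\label{eq:selection}
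(\pi-\phi)(X_s<b)\le F_s(b)-\mu
\qquad\text{for all arrival times $s\in[\tau,t_p]$ and all $b\in(c_p,x)$.}
\end{equation}
Here $F_s$ is computed from the ticks before $p$.
The service length $B\in[x,\rho x]$ is drawn according to
\begin{equation}\label{eq:length}
\Pr[B\ge b]=\frac xb\bigl(1-h_p(b/\rho)\bigr)\qquad\text{for }b\ge x.
\end{equation}
The right-hand side is nonincreasing and left-continuous, equals $1$ at $b=x$, and vanishes for $b>\rho x$.
It therefore defines a distribution.
Lengths are rounded up only to keep the support of $\pi$ finite.
The distribution $\pi$, the weights, and the cutoffs depend on the input alone.

\begin{algorithm}[t]
\caption{\textsc{Randomized Primal-Dual} (RPD)}
\label{alg:rpd}
\begin{algorithmic}[1]
\For{each tick $p$, belonging to a request $(\tau,x,d)$}
\State $q\gets\pi(X_\tau<x)$ and $\mu\gets\min\{q,\ \beta\delta_p/x\}$.
\State $\alpha_p\gets\mu x/\beta$ and $c_p\gets x\bigl(1-(q-\mu)/\beta\bigr)$.
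\State Choose a selection $\phi$ by a fixed deterministic rule. Let $\omega$ be the actual history.
\State With probability $\phi(\omega)/\pi(\omega)$, draw $B$ from~\eqref{eq:length}, round it up to a power of $1+\varepsilon$, and serve.
\State Update $\pi$ and the loads.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
RPD is non-clairvoyant and $\bigl((1+\varepsilon)\rho_U+\varepsilon\bigr)$-competitive for LAD.
For $\varepsilon=10^{-4}$, this ratio is less than $3.147$.
\end{theorem}

\begin{proof}[Proof sketch]
We maintain $N_s(y)\le y$ and $\pi(X_s<b)\le F_s(b)$.
The first invariant implies that the total weight is at most $\cost(\OPT)$.
The function $b(\beta-F_s(b))$ is nondecreasing, which limits how much probability can lie just above a point where the second invariant is tight.
Chaining this limit over all arrival times shows that a selection exists.
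Before rounding, a tick has expected service cost $(\rho-(q-\mu))\alpha_p$.
It is charged an expected delay of $(q-\mu)\alpha_p$, for a total of $\rho\alpha_p$.
Complete proofs of all theorems are in the supplementary material.
\end{proof}

\begin{remark}
For any $\rho>1$, the same proof gives the ratio $\rho(1+\ln\rho)/(\rho-1)$ as $\varepsilon\to0$.
This expression is smallest at $\rho=\rho_U$.
\end{remark}

\section{Lower Bound}\label{sec:lower}
We now show that little room is left below Theorem~\ref{thm:upper}.

\paragraph{The Hard Phase.}
Fix $\rho\in(1,\rho_L)$ and a positive integer $n\ge2\Gamma(1/\rho)/\gamma(\rho)$.
Let $Y_1,Y_2,\ldots$ be independent, with $\Pr[Y_k>y]=1/y$ for $y\ge1$.
A phase starts from $x_1=z_1=n$.
In step $k$, one unit of delay accumulates at location $x_k$.
If $Y_k>\rho z_k$, then the phase ends, and we set $T=k$.
Otherwise, it continues with
\[
x_{k+1}=\max\{x_k,Y_k\},\qquad z_{k+1}=\min\{z_k+1,\ x_{k+1}\}.
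\]
Both sequences are nondecreasing, and $n\le z_k\le x_k\le\rho z_k$ for all $k\le T$.

\begin{theorem}\label{thm:lower}
Every non-clairvoyant randomized algorithm for LAD has competitive ratio at least $\rho_L$.
This holds even if an additive constant depending on the farthest location is allowed.
\end{theorem}

\begin{proof}[Proof sketch]
A service of length $y$ stops being useful once some $Y_k$ exceeds $y$, which takes $y$ steps in expectation.
No service is therefore profitable, and every online algorithm pays at least $\E[T]$ per phase.
The offline cost is at most $z_T$.
Step $k$ ends the phase with probability $1/(\rho z_k)$, so $\E[z_T]=\E[T]/\rho$.
This gives the ratio $\rho$, provided that $\E[T]$ is finite.
For finiteness, we show that the potential $xe^{z/x}+z\Gamma(z/x)$ drops by at least $\gamma(\rho)/2$ per step in expectation.
This is the only place where $\rho<\rho_L$ is needed.
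Rounding the locations, truncating the phase, and repeating it gives a finite instance.
\end{proof}

\section{Optimal Single-Phase Algorithm}\label{sec:single}
This section matches the constant $\rho_L$ on single-phase instances.
Set $\rho=\rho_L$ and $\kappa=1/\Gamma(1/\rho)$.
Let $Q(v)=1$ for $v\in[0,1/\rho]$ and $Q(v)=\kappa\Gamma(v)$ for $v\in[1/\rho,1]$.
Fix $\varepsilon>0$, and choose quanta whose sum over all requests is $\varepsilon$.

\paragraph{Algorithm Description.}
The algorithm \textsc{Single-Phase} (SP) also gives each tick a weight.
Let $z$ be the total weight so far, let $w(b)=b+\sum_{p:x_p>b}\alpha_p$, and let $X$ be the largest length served so far, initially $0$.
At a tick $p$, SP sets
\[
w^\star=\min_{b\ge x_p}w(b),\qquad\alpha_p=\min\{\delta_p,\ w^\star-z\}.
\]
The minimum is attained at a request location.
For $u\in(z,z+\alpha_p]$ and $b>0$, let
\[
v_u=\max\Bigl\{\frac1\rho,\frac u{w^\star}\Bigr\},\qquad
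m_u(b)=\frac\kappa u\,e^{\min\{v_u,\,u/b\}}\,\one[b\le\rho u],\qquad
m(b)=\int_z^{z+\alpha_p}m_u(b)\,du.
\]
The function $m$ is continuous and nonincreasing, and it vanishes for large $b$.
SP serves a length $B\ge0$ with $\Pr[B\ge b]=\min\{1,m(b)\}$, where $B=0$ means no service.
It gives the longest services to the outcomes with the smallest $X$.
Precisely, let $U$ be the quantile of $X$, with ties broken at random so that $U$ is uniform on $[0,1]$.
Then $B$ is the $(1-U)$-quantile of its own distribution.

\begin{theorem}\label{thm:single}
On single-phase instances, SP is non-clairvoyant and satisfies $\E[\cost(\mathrm{SP})]\le\rho_L\cdot\cost(\OPT)+\varepsilon$.
No non-clairvoyant randomized algorithm achieves a smaller factor, with any fixed additive constant.
\end{theorem}

\begin{proof}[Proof sketch]
We maintain $z\le w(b)$ and $\Pr[X<b]\le Q(z/w(b))$ for every $b$.
The equation $\gamma(\rho)=0$ gives $\int_0^\infty m_u(b)\,db=\rho-Q(u/w^\star)$.
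Hence service and delay together cost at most $\rho$ per unit of weight, wherever the tick is located.
The lower bound uses one phase of the construction in Section~\ref{sec:lower}.
\end{proof}

\section{Conclusion}
The ratio $e+1$ of \textsc{Randomized Balance} can be improved to $3.147$, and without clairvoyance it cannot be improved beyond $\rho_L\approx3.039$.
The second constant is exact for a single phase.
We leave open whether it is also exact for general instances.
It also remains open whether known linear rates allow the ratio $e$.
Since RPD stores a distribution over histories, a further question is whether its guarantee can be obtained in polynomial time.

\appendix
\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Proof of Theorem~\ref{thm:upper}}
Fix an instance $I$, and use the notation of Section~\ref{sec:alg}.
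Since $0\le q-\mu\le1$, equation~\eqref{eq:beta} shows that every cutoff lies in $[x_p/\rho,x_p]$.
We prove by induction that, for every arrival time $s$ seen so far and every $b>0$,
\begin{align}
N_s(b)&\le b,\label{eq:inv1}\\
\pi(X_s<b)&\le F_s(b).\label{eq:inv2}
\end{align}
When $s$ first appears, we have $N_s=0$, $R_s(y)=y$, and $F_s=\beta(1-1/\rho)=1$.
Both invariants then hold.

\begin{lemma}[Selection]\label{lem:selection}
If~\eqref{eq:inv2} holds before a tick, then a selection exists at that tick.
\end{lemma}

\begin{proof}
Write $c=c_p$.
Consider the measures $\phi\le\pi$ that are supported on $\{X_\tau<x\}$, have mass at most $\mu$, and satisfy
\begin{equation}\label{eq:packing}
\phi(X_s\ge b)\le F_s(b)-\pi(X_s<b)
\end{equation}
for all pairs $(s,b)$ in~\eqref{eq:selection}.
These measures form a compact subset of a finite-dimensional space.
By~\eqref{eq:inv2}, the set contains $0$.
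Choose such a measure $\phi$ of maximum mass $m$.
Set $\nu=\pi-\phi$ and $G_s=F_s-m$.
Constraint~\eqref{eq:packing} is equivalent to
\[
\nu(X_s<b)\le G_s(b),
\]
and the two forms have the same slack.
It thus suffices to prove $m=\mu$.
We use that
\begin{equation}\label{eq:mono}
b\bigl(\beta-G_s(b)\bigr)=\beta N_s(b)+\beta R_s(b/\rho)+mb
\quad\text{is nondecreasing in $b$,}
\end{equation}
which holds because $N_s$ and $R_s$ are nondecreasing.

Suppose that $m<\mu$, and fix $\eta>0$.
Take a history $\omega\in\{X_\tau<x\}$ with $\nu(\omega)>0$.
Some pair $(s,b)$ with $X_s(\omega)\ge b$ has slack less than $\eta$, since otherwise $\phi(\omega)$ could be increased.
Choose one such pair for each $\omega$.
If $s\le s'$ and $b\le b'$, then $\{X_{s'}\ge b'\}\subseteq\{X_s\ge b\}$, so the pair $(s',b')$ is redundant.
After removing redundant pairs, we are left with pairs $(s_1,b_1),\ldots,(s_k,b_k)$ such that
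\[
s_0:=\tau\le s_1<\cdots<s_k,\qquad b_0:=x>b_1>\cdots>b_k\ge c.
\]
Here $k$ is at most the number of requests.
Let $E_i=\bigcap_{j=0}^i\{X_{s_j}<b_j\}$ and $a_i=\nu(E_i)$.
Then $a_0=q-m$, and the choice of the pairs gives $a_k=0$.

Fix $i\in\{1,\ldots,k\}$.
Set $\lambda=b_i/b_{i-1}<1$, $u=\nu(X_{s_i}<b_i)$, and $u'=\nu(X_{s_i}<b_{i-1})$.
We have $u\ge a_i$.
On $E_{i-1}$, we have $X_{s_i}\le X_{s_{i-1}}<b_{i-1}$, and hence $a_{i-1}-a_i\le u'-u$.
We also have $u'\le G_{s_i}(b_{i-1})$.
For $i>1$, this is one of the constraints.
For $i=1$, it follows from~\eqref{eq:inv2}, because $\phi$ is supported on $\{X_\tau<x\}\subseteq\{X_{s_1}<x\}$.
Now~\eqref{eq:mono} and the bound on the slack of $(s_i,b_i)$ give
\[
\beta-u'\ge\beta-G_{s_i}(b_{i-1})\ge\lambda\bigl(\beta-G_{s_i}(b_i)\bigr)\ge\lambda(\beta-u)-\eta.
\]
Therefore,
\[
\beta-a_{i-1}\ge(\beta-u')+(u-a_i)\ge\lambda(\beta-u)+\lambda(u-a_i)-\eta=\frac{b_i}{b_{i-1}}(\beta-a_i)-\eta.
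\]
Combining these inequalities for all $i$ yields $\beta-a_0\ge\beta c/x-k\eta$.
By the definition of $c$, this means that $q-m\le q-\mu+k\eta$.
For small $\eta$, this contradicts $m<\mu$.
\end{proof}

\begin{lemma}\label{lem:invariants}
Every tick preserves~\eqref{eq:inv1} and~\eqref{eq:inv2}.
\end{lemma}

\begin{proof}
Write $\alpha$, $c$, and $h$ for $\alpha_p$, $c_p$, and $h_p$, and mark the values after the tick with primes.
A service never decreases a reach.
If $s<\tau$, then $N_s$ and $F_s$ do not change, and there is nothing more to prove.

Let $s\ge\tau$.
Then $N_s'=N_s+\alpha h$.
Since $h$ is nondecreasing, $R_s'(y)\le R_s(y)-\alpha h(y)$.
Using $\beta\alpha=\mu x$, we obtain
\begin{equation}\label{eq:change}
F_s'(b)\ge F_s(b)-\mu\,\frac xb\bigl(h(b)-h(b/\rho)\bigr).
\end{equation}
Before the tick, \eqref{eq:inv1} gives $R_s\ge0$, and so
\begin{equation}\label{eq:room}
F_s(b)\le\beta\bigl(1-N_s(b)/b\bigr).
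\end{equation}

First, suppose that $b\le c$.
Then $h(b)=h(b/\rho)=0$.
Thus $N_s'(b)=N_s(b)$ and $F_s'(b)\ge F_s(b)$, and both invariants persist.

Next, suppose that $c<b<x$.
Then $h(b)=b/x$, and~\eqref{eq:change} gives $F_s'(b)\ge F_s(b)-\mu$.
Every selected history receives a service of length at least $x$.
By~\eqref{eq:selection},
\[
\pi'(X_s<b)=(\pi-\phi)(X_s<b)\le F_s(b)-\mu\le F_s'(b).
\]
In particular, $\beta\alpha/x=\mu\le F_s(b)$.
Together with~\eqref{eq:room}, this gives $N_s'(b)=N_s(b)+\alpha b/x\le b$.

Finally, suppose that $b\ge x$.
Every selected history has $X_s\le X_\tau<x\le b$ before the tick.
By~\eqref{eq:length}, \eqref{eq:change}, and $h(b)\le1$,
\[
\pi'(X_s<b)\le\pi(X_s<b)-\mu\,\frac xb\bigl(1-h(b/\rho)\bigr)\le F_s'(b).
\]
Moreover, $\beta\alpha/x=\mu\le q\le\pi(X_s<b)\le F_s(b)$.
By~\eqref{eq:room}, $\alpha\le(x/b)(b-N_s(b))\le b-N_s(b)$, so $N_s'(b)\le b$.
\end{proof}

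The two lemmas show that RPD is well defined.
Each tick of a request $r$ lowers the probability that $r$ is pending by $\beta\delta_r/x_r$, or to $0$.
Since $d_r$ is unbounded, $r$ is cleared with certainty after finitely many ticks.
Its later ticks have weight $0$ and cause no service.

\begin{lemma}\label{lem:dual}
$\sum_p\alpha_p\le\cost(\OPT)$.
\end{lemma}

\begin{proof}
Consider first the ticks that occur strictly before $\OPT$ clears their request.
By~\eqref{eq:ticks} and $\alpha_p\le\delta_p$, their total weight is at most $\delay(\OPT)$.
Assign each remaining tick $p$ to the service $(t,A)$ of $\OPT$ that clears its request.
Then $\tau_p\le t\le t_p$ and $x_p\le A$.
Let $s$ be the last arrival time that is at most $t$.
Every tick assigned to $(t,A)$ satisfies $\tau_p\le s\le t_p$ and $h_p(y)=1$ for all $y>A$.
The total weight of these ticks is thus at most $N_s(y)\le y$ for all $y>A$, and hence at most $A$.
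Summing over the services of $\OPT$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a tick $p$, and let $q'=q-\mu$ be the probability that its request is pending after the tick.
By~\eqref{eq:length},
\[
\E[B]=x+\int_x^{\rho x}\frac xb\,db-\int_{\rho c_p}^{\rho x}\frac{db}{\rho}=x\ln\rho+c_p.
\]
Using $\beta c_p/x=\beta-q'$ and~\eqref{eq:beta}, the expected service cost at this tick is at most
\[
(1+\varepsilon)\mu\,\E[B]=(1+\varepsilon)\alpha_p(\beta\ln\rho+\beta-q')=(1+\varepsilon)\alpha_p(\rho-q').
\]
Charge a delay of $\delta_p$ to $p$ if its request is pending after the tick.
If $q'>0$, then $\alpha_p=\delta_p$, so the expected charge is $q'\alpha_p$ in every case.
By~\eqref{eq:ticks}, these charges cover the delay of each request $r$, except for at most $\delta_r$.
We have $\sum_r\delta_r\le\varepsilon\max_rx_r\le\varepsilon\cdot\cost(\OPT)$.
Lemma~\ref{lem:dual} now gives
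\[
\E[\cost(\mathrm{RPD})]\le(1+\varepsilon)\rho\sum_p\alpha_p+\sum_r\delta_r\le\bigl((1+\varepsilon)\rho+\varepsilon\bigr)\cost(\OPT).\qedhere
\]
\end{proof}

\section*{Proof of Theorem~\ref{thm:lower}}
Fix $\rho$ and $n$ as in Section~\ref{sec:lower}, and write $\gamma=\gamma(\rho)>0$.
The event $\{T\ge k\}$ and, on this event, the pair $(z_k,x_k)$ are determined by $Y_1,\ldots,Y_{k-1}$.

\begin{lemma}\label{lem:finite}
$\E[T]$ is finite, and $\E[T]=\rho\,\E[z_T]$.
\end{lemma}

\begin{proof}
For $0<z\le x$, let $\Psi(z,x)=xe^{z/x}+z\Gamma(z/x)>0$.
Differentiation gives
\[
\frac{\partial\Psi}{\partial x}=e^{z/x},\qquad\frac{\partial\Psi}{\partial z}=\Gamma(z/x).
\]
Condition on $Y_1,\ldots,Y_{k-1}$, and suppose that $T\ge k$.
Write $(z,x)=(z_k,x_k)$.
Let $C$ be the event $\{Y_k\le\rho z\}$ that the phase continues, and on $C$ write $(z',x')=(z_{k+1},x_{k+1})$.
The function $\Gamma$ is nonnegative and decreasing on $(0,1]$, and $z\le z'\le\min\{z+1,x'\}$.
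Hence, on $C$,
\begin{equation}\label{eq:drift1}
\Psi(z',x')\le\Psi(z,x')+\Gamma(z/x').
\end{equation}

Let $\hat x=\min\{\max\{x,Y_k\},\rho z\}$.
This variable equals $x'$ on $C$ and $\rho z$ otherwise, and $\Pr[\hat x>y]=1/y$ for $y\in[x,\rho z)$.
Therefore,
\begin{align}
\E[\Psi(z,x')\one_C]
&=\E[\Psi(z,\hat x)]-\frac{\Psi(z,\rho z)}{\rho z}
=\Psi(z,x)+\int_x^{\rho z}\frac{e^{z/y}}y\,dy-e^{1/\rho}-\frac{\Gamma(1/\rho)}\rho\notag\\
&=\Psi(z,x)-\Gamma(z/x)-\gamma.\label{eq:drift2}
\end{align}
The last step uses the substitution $t=z/y$, which turns the integral into $\Gamma(1/\rho)-\Gamma(z/x)$.
Next, $x'$ differs from $x$ with probability at most $1/x\le1/n$, and $z/x'\ge1/\rho$ on $C$.
By the choice of $n$,
\begin{equation}\label{eq:drift3}
\E[\Gamma(z/x')\one_C]\le\Gamma(z/x)+\frac{\Gamma(1/\rho)}n\le\Gamma(z/x)+\frac\gamma2.
\end{equation}

Let $\Psi_k=\Psi(z_k,x_k)$ if $T\ge k$, and $\Psi_k=0$ otherwise.
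Combining~\eqref{eq:drift1}, \eqref{eq:drift2}, and~\eqref{eq:drift3} gives $\E[\Psi_{k+1}]\le\E[\Psi_k]-(\gamma/2)\Pr[T\ge k]$.
Since $\Psi_1=en$ and $\Psi_k\ge0$, summing over $k$ yields $\E[T]\le2en/\gamma$.
In particular, $T$ is almost surely finite, and
\[
\E[z_T]=\sum_{k\ge1}\E\bigl[z_k\one[T\ge k]\one[Y_k>\rho z_k]\bigr]=\sum_{k\ge1}\frac{\Pr[T\ge k]}\rho=\frac{\E[T]}\rho.\qedhere
\]
\end{proof}

We now build the instance.
Fix positive integers $K$ and $M$, and let $H=\lceil\rho(n+K)\rceil$.
Divide $[0,MK)$ into $M$ intervals of length $K$, each of which runs an independent copy of the hard phase.
At the start of an interval, one new request arrives at each of the locations $1,\ldots,H$.
We measure time from this start and write $T'=\min\{T,K\}$.
For each $k\le T'$, the delay function of the new request at $\lceil x_k\rceil$ grows at rate $1$ during $[k-1,k]$.
This request exists because $x_k\le\rho z_k\le\rho(n+K)$.
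Apart from this, all delay functions are constant until time $MK$, after which they all grow at rate $1$.
The resulting distribution is supported on finitely many instances.

\begin{lemma}\label{lem:online}
Every deterministic non-clairvoyant algorithm $\mathcal A$ satisfies $\E[\cost(\mathcal A)]\ge M\,\E[T']$.
\end{lemma}

\begin{proof}
We may assume that no service is longer than $H$.
Fix one interval, and condition on the earlier intervals.
For $k\le K$, let $y_k$ be the largest length served during $[k-1,k)$, or $0$ if there is no such service.
Since $\mathcal A$ is non-clairvoyant, $y_k$ is determined by $Y_1,\ldots,Y_{k-1}$.

Let $S_k$ be the number of steps $i\in[k,T']$ with $x_i\le y_k$.
If $y_k<1$, then $S_k=0$.
Otherwise, step $i$ is counted only if $Y_k,\ldots,Y_{i-1}$ are all at most $y_k$.
Thus,
\[
\E[S_k\mid Y_1,\ldots,Y_{k-1}]\le\sum_{j\ge0}(1-1/y_k)^j=y_k.
\]
If a step $i\le T'$ is counted in no $S_k$, then the new request at $\lceil x_i\rceil$ is pending throughout $[i-1,i)$.
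In this case, $\mathcal A$ pays the unit of delay of step $i$.
The cost incurred in the interval is therefore at least $T'+\sum_{k\le K}(y_k-S_k)$, whose expectation is at least $\E[T']$.
Summing over the intervals proves the lemma.
\end{proof}

\begin{lemma}\label{lem:offline}
$\E[\cost(\OPT)]\le M(\E[z_T]+1)+H$.
\end{lemma}

\begin{proof}
In each interval, let $j\le T'$ be the last step with $z_j=x_j$.
Such a step exists because $z_1=x_1$.
After step $j$, the value $z_k$ grows by $1$ per step, so $z_{T'}=x_j+T'-j$.
Serve length $\lceil x_j\rceil$ at the start of the interval.
This avoids the delay of steps $1,\ldots,j$.
The cost in the interval is thus at most $\lceil x_j\rceil+T'-j\le z_{T'}+1\le z_T+1$.
One service of length $H$ at time $MK$ clears all remaining requests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a non-clairvoyant randomized algorithm has expected cost at most $\sigma\cdot\cost(\OPT)+f(H)$ on every instance with farthest location $H$.
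We average Lemma~\ref{lem:online} over its random choices, as in Yao's principle~\cite{yao}.
With Lemma~\ref{lem:offline}, this gives
\[
M\,\E[\min\{T,K\}]\le\sigma\bigl(M(\E[z_T]+1)+H\bigr)+f(H).
\]
Divide by $M$, let $M\to\infty$, and then let $K\to\infty$.
By monotone convergence, $\E[T]\le\sigma(\E[z_T]+1)$.
Lemma~\ref{lem:finite} and $z_T\ge n$ now give
\[
\sigma\ge\frac{\rho\,\E[z_T]}{\E[z_T]+1}\ge\frac{\rho n}{n+1}.
\]
Letting $n\to\infty$ and then $\rho\to\rho_L$ completes the proof.
\end{proof}

\section*{Proof of Theorem~\ref{thm:single}}
Fix a single-phase instance, and use the notation of Section~\ref{sec:single}.
The function $Q$ is continuous and nonincreasing, with $Q(1)=0$ and $-Q'(v)=\kappa e^v/v$ for $v\in(1/\rho,1)$.
The equation $\gamma(\rho)=0$ is equivalent to
\begin{equation}\label{eq:kappa}
\kappa\rho e^{1/\rho}=\rho-1.
\end{equation}

\begin{lemma}\label{lem:sp-invariant}
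At all times, $z\le w(b)$ for all $b\ge0$, and $\Pr[X<b]\le Q(z/w(b))$ for all $b>0$.
\end{lemma}

\begin{proof}
Both claims hold initially, when $z=0$.
Consider a tick $p$.
For $b<x_p$, both $z$ and $w(b)$ grow by $\alpha_p$.
For $b\ge x_p$, the value $w(b)$ is unchanged, and $z+\alpha_p\le w^\star\le w(b)$.
This proves the first claim.

Fix $b>0$.
Up to null sets, each of the events $\{X<b\}$ and $\{B\ge b\}$ says that $U$ lies below some threshold.
One event therefore contains the other, and
\[
\Pr[\max\{X,B\}<b]=\max\{0,\ \Pr[X<b]-m(b)\}.
\]
It remains to show that $Q(z/w(b))$ decreases by at most $m(b)$.
Add the weight of $p$ continuously, so that the total weight $u$ runs from $z$ to $z+\alpha_p$.
Let $w_u\ge b$ be the current value of $w(b)$, and set $v=u/w_u\le1$.
We show that $Q(v)$ decreases at rate at most $m_u(b)$.
While $v\le1/\rho$, it is constant.
Suppose that $v>1/\rho$, so that $b\le w_u<\rho u$.

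If $b\ge x_p$, then $w_u$ is constant and at least $w^\star$.
Hence $dv/du=v/u$ and $v\le\min\{v_u,u/b\}$.
The rate of decrease is $\kappa e^v/u\le m_u(b)$.
If $b<x_p$, then $dw_u/du=1$ and $dv/du=v(1-v)/u$.
The rate of decrease is $\kappa e^v(1-v)/u\le\kappa/u\le m_u(b)$.
Integrating over $u$ proves the second claim.
\end{proof}

\begin{lemma}\label{lem:sp-cost}
Charge a tick $p$ for its service, and charge it a further $\delta_p$ if its request is pending after the tick.
The expected charge is at most $\rho\alpha_p$.
\end{lemma}

\begin{proof}
Split the integral of $m_u$ at $b=u/v_u$, substitute $t=u/b$, and integrate by parts.
Using~\eqref{eq:kappa}, we obtain
\[
\int_0^\infty m_u(b)\,db
=\kappa\Bigl(\frac{e^{v_u}}{v_u}+\int_{1/\rho}^{v_u}\frac{e^t}{t^2}\,dt\Bigr)
=\kappa\Bigl(\rho e^{1/\rho}+\int_{1/\rho}^{v_u}\frac{e^t}t\,dt\Bigr)
=\rho-Q(u/w^\star).
\]
Let $q'=Q((z+\alpha_p)/w^\star)$.
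Since $Q$ is nonincreasing, $\E[B]\le\int_0^\infty m(b)\,db\le\alpha_p(\rho-q')$.
Now apply Lemma~\ref{lem:sp-invariant} at a point $b\ge x_p$ with $w(b)=w^\star$.
It shows that the request is pending after the tick with probability at most $q'$.
If $\alpha_p<\delta_p$, then $z+\alpha_p=w^\star$ and $q'=0$.
The expected delay charge is therefore at most $q'\alpha_p$ in every case.
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $z$ be the total weight at time $\theta$.
Lemma~\ref{lem:sp-cost} and~\eqref{eq:ticks} give $\E[\cost(\mathrm{SP})]\le\rho z+\varepsilon$.
The weights of the ticks of a request $r$ sum to at most $d_r(\theta)$.
By Lemma~\ref{lem:sp-invariant}, every $A\ge0$ satisfies
\[
z\le w(A)\le A+\sum_{r:x_r>A}d_r(\theta).
\]
Hence $z\le\cost(\OPT)$, which proves the upper bound.

For the lower bound, fix any $\rho\in(1,\rho_L)$.
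Take one interval of the instance in the proof of Theorem~\ref{thm:lower}, and let it expire at $\theta=K$.
By the proofs of Lemmas~\ref{lem:online} and~\ref{lem:offline}, the expected online cost is at least $\E[\min\{T,K\}]$, and the expected offline cost is at most $\E[z_T]+1$.
Suppose that an algorithm has factor $\sigma$ and additive constant $f$.
Letting $K\to\infty$ and using Lemma~\ref{lem:finite} gives $\rho\,\E[z_T]\le\sigma(\E[z_T]+1)+f$.
Since $n\le\E[z_T]<\infty$, letting $n\to\infty$ yields $\sigma\ge\rho$.
Thus $\sigma\ge\rho_L$.
\end{proof}

\end{document}
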